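# OPTIMAL RATES FOR RANK CANONICAL CORRELATION SCREENING WITH MULTIPLE RESPONSES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Multi-response rank canonical correlation screening (mRCC) orders $p$ predictors by their squared Spearman or Kendall canonical correlation with $q$ responses. Suppose the rank correlation matrix of the responses has smallest eigenvalue at least $\lambda$. For $\lambda=c_0/q$ and $n$ observations, the known uniform error bound is at best of order $q^4\{\log(pq)/n\}^{1/2}$, and the known screening guarantee needs a signal of that size. We reduce the bound to $\{(q^2\log q+\log p)/n\}^{1/2}$ for both statistics, and show that no estimator attains a smaller order when $p\ge q\ge2$. We then determine the weakest signal that can be screened. For Kendall's version, with $q\le n$, $0\le\lambda\le1/2$ and $p\to\infty$, the minimax signal level is, up to absolute constants and truncation at one,

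$$\frac1n\Big[\log p+\min\Big\{q,\ \Big(1+\frac{q}{\lambda n}\Big)\sqrt{q\log p}\Big\}\Big].$$

Above this level, a new rule exactly recovers the predictors that are marginally dependent on the response. It allows $q=o(n)$ with no eigenvalue or moment condition. For Spearman's version, the same level is minimax when $q\log p=O(\lambda n)$.

*Key words and phrases:* Canonical correlation, minimax rate, multi-response data, rank correlation, reverse hypercontractivity, sure screening property.

## 1. Introduction

Many studies record a large number of outcomes on each subject. In integrative genomics, for instance, dozens of copy-number measurements are related to hundreds of expression levels, and the number $q$ of responses can be comparable to the sample size $n$. A theory of variable screening for such data has to account for the cost of each additional response.

Fan and Lv (2008) introduced marginal screening and the sure screening property, under which all relevant predictors are retained with probability tending to one. Li et al. (2012) gave a robust version based on Kendall's $\tau$. For vector responses, screening has been based on distance correlation (Li, Zhong and Zhu (2012)), projection correlation (Liu et al. (2022)), multiple explained variability (Jiang, Guo and Wang (2023)), and kernel correlation (Shi et al. (2026)). Park, Ye and Chen (2026) screen responses and predictors together. He, Zhou and Zou (2021) proposed mRCC, which adjusts rank correlations for the dependence among the responses and needs no moment conditions. Their main theorem requires $q=o(n^{1/4})$ and loses a factor $q^4$ in accuracy. The other papers work with their own dependence measures, and we know of no sharper bound for mRCC.

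The closest optimality results concern testing in linear regression. With $q$ Gaussian covariates, the detection rate for the explained variance is $\sqrt q/n$ (Verzelen and Villers (2010)). Kong and Valiant (2018) showed that of the order of $\sqrt q$ observations suffice to detect a constant signal under isotropy and a fourth-moment condition. They also showed that of the order of $q$ observations are necessary when the covariance matrix is unrestricted. Screening raises two further difficulties: the error probabilities must be of order $1/p$, and standardized rank scores need not satisfy a dimension-free fourth-moment condition.

This study makes two contributions. First, we find the exact order of the uniform error of mRCC under the eigenvalue condition of He, Zhou and Zou (2021), for $p\ge q\geq 2$. Second, we show that screening remains possible well beyond the range of uniformly consistent estimation. For Kendall's version and $q\le n$, we find the minimax signal level for every eigenvalue bound $\lambda\in[0,1/2]$, with no logarithmic gap. For Spearman's version, we do so when $q\log p=O(\lambda n)$, which covers the range of the earlier theorem.

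Section 2 reviews mRCC. Section 3 introduces the new screening rules, and Section 4 states the upper and lower bounds. All proofs are in the Appendix.

**Notation.** We observe $n\ge4$ independent copies $(\mathbf X_i,\mathbf Y_i)$ of $(\mathbf X,\mathbf Y)\in\mathbb R^p\times\mathbb R^q$, and $(\mathbf X',\mathbf Y')$ is a further copy. The function $\operatorname{sgn}$ acts coordinatewise, with $\operatorname{sgn}(0)=0$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Singular matrices are inverted in the Moore–Penrose sense. Unnumbered $c$ and $C$ are positive absolute constants that may change from line to line.

## 2. Rank Canonical Correlation Screening

### 2.1. The two statistics

Let $\mathbf U(\mathbf y)=E\operatorname{sgn}(\mathbf y-\mathbf Y)$, $V_k(x)=E\operatorname{sgn}(x-X_k)$ and $\mathbf S=\operatorname{sgn}(\mathbf Y-\mathbf Y')$. The Spearman ($a=1$) and Kendall ($a=2$) correlations are

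$$\Sigma_1=3E\{\mathbf U(\mathbf Y)\mathbf U(\mathbf Y)^{\rm T}\},\qquad \mathbf r_{k1}=3E\{V_k(X_k)\mathbf U(\mathbf Y)\},$$

$$\Sigma_2=E(\mathbf S\mathbf S^{\rm T}),\qquad \mathbf r_{k2}=E\{\operatorname{sgn}(X_k-X_k')\mathbf S\}.$$

The utility of $X_k$ is

$$\omega_k^{(a)}=\mathbf r_{ka}^{\rm T}\Sigma_a^{-1}\mathbf r_{ka}.$$

To obtain $\widehat\omega_k^{(1)}$, use the empirical distribution and replace the factor $3$ by $3n^2/(n^2-1)$. To obtain $\widehat\omega_k^{(2)}$, average over all pairs of distinct observations. Without ties, these are the statistics mRCC1 and mRCC2 of He, Zhou and Zou (2021). Our upper bounds also allow ties. All four quantities lie in $[0,1]$, and we omit the superscript when it is clear.

As in that paper, the active set is defined marginally:

$$\mathcal A=\{k: X_k\text{ is not independent of }\mathbf Y\}.$$

In particular, $\omega_k=0$ for $k\notin\mathcal A$.

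### 2.2. The existing guarantee

Assume $\lambda_{\min}(\Sigma_a)\ge c_0/q$. Theorem 1 of He, Zhou and Zou (2021) bounds $\max_k|\widehat\omega_k-\omega_k|$ by a multiple of $q^4n^{-\kappa}$, for $0<\kappa<1/2$. It deduces sure screening when a gap of that size separates a superset of $\mathcal A$ from the remaining predictors.

The probability bound is informative only if $\log(pq)=O\{\min(nq^{-4},n^{1-2\kappa})\}$. Hence the required gap is at least of order

$$q^4\{\log(pq)/n\}^{1/2}.\tag{2.1}$$

Because the utilities are at most one, such a gap can exist only if $q=O(n^{1/8})$.

## 3. A New Approach: Subsample-Averaged Screening

### 3.1. The basic statistic

Consider pairs $(\xi_i,\mathbf Z_i)\in\mathbb R\times\mathbb R^q$, for $i\le N$, with $|\xi_i|\le1$ and $\|\mathbf Z_i\|^2\le q$. For $J\subset\{1,\dots,N\}$, define

$$R(J)=\max_{\mathbf b}\sum_{i\in J}\{2\xi_i\mathbf b^{\rm T}\mathbf Z_i-(\mathbf b^{\rm T}\mathbf Z_i)^2\},$$

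$$Q(J)=\sum_{i,j\in J,\ i\ne j}\xi_i\xi_j\,\mathbf Z_i^{\rm T}\Big(3q\mathbf I+\sum_{l\in J\setminus\{i,j\}}\mathbf Z_l\mathbf Z_l^{\rm T}\Big)^{-1}\mathbf Z_j .$$

Here $R(J)$ is an unnormalized squared canonical correlation, and $Q(J)$ is a ridge, leave-two-out version of it. For $\ell\ge1$, put $\gamma=\min\{1,(\ell/q)^{1/2}\}/24$ and

$$\mathcal E_\ell=2^{-N}\sum_J\big\{e^{R(J)/4-q}+e^{\gamma Q(J)}\big\}.\tag{3.1}$$

We say that the pairs *pass at level* $\ell$ if $\mathcal E_\ell\ge e^{2\ell}$.

Removing diagonal terms and leaving observations out are familiar bias corrections (Angrist, Imbens and Krueger (1999); Chen and Qin (2010)). Averaging over half-samples appears in stability selection (Meinshausen and Bühlmann (2010)). Averaging on the exponential scale ensures that a few high-leverage observations cannot hide a signal, because a fraction $2^{-s}$ of the subsets avoids any $s$ given observations.

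### 3.2. The screening rules

Fix $\alpha\in(0,1)$, and let $\ell=\log(p/\alpha)$.

*Kendall's version.* For $i\le N=\lfloor n/2\rfloor$, set

$$\xi_i=\operatorname{sgn}(X_{2i-1,k}-X_{2i,k}),\qquad \mathbf Z_i=\operatorname{sgn}(\mathbf Y_{2i-1}-\mathbf Y_{2i}).$$

Let $\widehat{\mathcal A}_2$ be the set of $k$ for which these pairs pass at level $\ell$.

*Spearman's version.* Let $B=\lceil C_0\ell\rceil$, where the absolute constant $C_0$ is fixed in the proof of Theorem 3. From the second half of the sample, form $B$ disjoint blocks of size $m=\lfloor n/(2B)\rfloor$. For a block $g$ and $i\le N=\lfloor n/4\rfloor$, keep $\xi_i$ as above and set

$$\mathbf Z_i=\frac1m\sum_{j\in g}\operatorname{sgn}(\mathbf Y_{2i-1}-\mathbf Y_j).$$

Let $\widehat{\mathcal A}_1$ be the set of $k$ for which the pairs pass at level $\ell+\log(2B)$ for at least one block.

**Remark 1.** Both rules use only ranks, and neither uses an eigenvalue bound. The average in (3.1) may be replaced by an average over $\lceil3N^4e^{5\ell}\rceil$ independent uniform subsets, where $\ell$ is the level used. By Lemma 4, this at most doubles the error bound in Theorem 3, and the running time is then polynomial in $n$, $q$ and $p/\alpha$. The degree is high and the constants are conservative. The rules serve to establish the optimal rates, and we make no claim about their numerical performance.

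## 4. The Sure Screening Property

For $a\in\{1,2\}$, we use the following conditions:

(A1) $\lambda_{\min}(\Sigma_a)\ge\lambda$, where $0\le\lambda\le1$;

(A2) $\omega_k^{(a)}\ge\omega_*$ for every $k\in\mathcal A$.

Conditions (C1) and (C1′) of He, Zhou and Zou (2021) are the case $\lambda=c_0/q$ of (A1). When $\lambda=0$, Condition (A1) holds for every distribution. Our first theorem concerns the original mRCC statistics.

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Let $a\in\{1,2\}$, assume* (A1) *with $\lambda>0$, and for $t\ge1$ put*

$$\eta=\Big\{\frac{q(\log q+t)}{\lambda n}\Big\}^{1/2},\qquad \varepsilon=\eta+\Big(\frac{\log p}{n}\Big)^{1/2}.$$

*With probability at least $1-8e^{-t}$, the following statements hold.*

1. *We have $\max_k|\widehat\omega_k^{1/2}-\omega_k^{1/2}|\le C_1\varepsilon$, and hence $\max_k|\widehat\omega_k-\omega_k|\le2C_1\varepsilon$. If $a=2$ and $\eta\le1/C_1$, then for every $k$,*

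$$|\widehat\omega_k^{1/2}-\omega_k^{1/2}|\le C_1\Big\{\eta\,\omega_k^{1/2}+\Big(\frac{q+\log p+t}{n}\Big)^{1/2}\Big\}.\tag{4.1}$$

2. *If $\min_{k\in\widetilde{\mathcal A}}\omega_k-\max_{k\notin\widetilde{\mathcal A}}\omega_k>4C_1\varepsilon$ for a set $\widetilde{\mathcal A}\supset\mathcal A$, then the $|\widetilde{\mathcal A}|$ largest statistics are those indexed by $\widetilde{\mathcal A}$. If* (A2) *holds with $\omega_*=9C_1^2\varepsilon^2$, then $\{k:\widehat\omega_k\ge4C_1^2\varepsilon^2\}=\mathcal A$.*

For $\lambda=c_0/q$ and fixed $t$, the gap (2.1) is replaced by $\{(q^2\log q+\log p)/n\}^{1/2}$. A minimum signal of the order of the square of this quantity already gives exact recovery. The next theorem shows that the uniform bound is sharp, including the factor $\log q$.

**Theorem 2.** *For every $c_0>0$, there is $c_1>0$ with the following property. Let $a\in\{1,2\}$, $p\ge q\ge2$ and $c_0/q\le\lambda\le1/2$. For any estimators $\widetilde\omega_1,\dots,\widetilde\omega_p$, some distribution with continuous margins satisfies* (A1) *and*

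$$\Pr\Big[\max_k|\widetilde\omega_k-\omega_k^{(a)}|\ge c_1\min\Big\{1,\Big(\frac{q\log q}{\lambda n}+\frac{\log p}{n}\Big)^{1/2}\Big\}\Big]\ge\frac13 .$$

Thus, for $p\ge q\geq2$ and $\lambda=c_0/q\le1/2$, uniformly consistent estimation is possible if and only if $q^2\log q+\log p=o(n)$. Screening requires less. Define

$$\psi(\lambda,\ell)=\frac1n\Big[\ell+\min\Big\{q,\ \Big(1+\frac q{\lambda n}\Big)\sqrt{q\ell}\Big\}\Big],\qquad \psi(0,\ell)=\frac{\ell+q}{n}.$$

**Theorem 3.** *There is an absolute constant $C_2$ with the following property. Let $p\ge3$, $\ell=\log(p/\alpha)$ and $n\ge C_2\ell$.*

1. *Let $a=2$. If* (A1) *holds with $\lambda\ge0$, and* (A2) *holds with $\omega_*=C_2\psi(\lambda,\ell)$, then $\Pr(\widehat{\mathcal A}_2=\mathcal A)\ge1-\alpha$.*

2. *Let $a=1$. If* (A1) *holds with $\lambda>0$, and* (A2) *holds with*

$$\omega_*=C_2\Big(1+\frac{q\ell}{\lambda n}\Big)\frac{\ell+\sqrt{q\ell}}{n},$$

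*then $\Pr(\widehat{\mathcal A}_1=\mathcal A)\ge1-\alpha$.*

Below the level $\psi$, no rule can reliably retain a single active predictor, even if it may keep $\sqrt p$ predictors.

**Theorem 4.** *There are absolute constants $c_2,C_3>0$ with the following property. Let $a\in\{1,2\}$, $p\ge3$, $q\le n$ and $0\le\lambda\le1/2$. For any possibly randomized rule $\widehat{\mathcal A}$, some distribution with continuous margins and $|\mathcal A|=1$ satisfies* (A1)*, satisfies* (A2) *with $\omega_*=c_2\min\{1,\psi(\lambda,\log p)\}$, and has*

$$\Pr\big(\mathcal A\subset\widehat{\mathcal A},\ |\widehat{\mathcal A}|\le\sqrt p\big)\le C_3p^{-1/8}.$$

Take $\alpha=1/p$. Theorems 3 and 4 then identify $\psi(\lambda,\log p)$ as the minimax signal level for Kendall's version. For $\lambda=c_0/q$, this level has order $(\log p)/n$ when $q\le\log p$. When $q\ge\log p$, there are three regimes.

| Number of responses | Order of the minimax signal level |
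|---|---|
| $q\le n^{1/2}$ | $(q\log p)^{1/2}/n$ |
| $n^{1/2}\le q\le(n^2/\log p)^{1/3}$ | $q^{5/2}(\log p)^{1/2}/n^2$ |
| $(n^2/\log p)^{1/3}\le q\le n$ | $q/n$ |

The level tends to zero exactly when $q+\log p=o(n)$. In the last regime, the condition $\lambda=c_0/q$ gives no advantage over having no eigenvalue condition.

For Spearman's version, the two bounds match when $q\log p=O(\lambda n)$. For $\lambda=c_0/q$, this reads $q^2\log p=O(n)$ and contains the range described in Section 2.2. We do not determine the minimax signal level for Spearman's version outside this range.

## Appendix

**Lemma 1 (known results).**

(i) (Hoeffding (1963), Section 5.) *A U-statistic of order at most two is an average, over permutations of the sample, of means of $\lfloor n/2\rfloor$ independent copies of its kernel. Hence an upper bound on the expectation of a convex function of such a mean also holds for the U-statistic.*

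(ii) (Tropp (2012), Lemmas 3.4 and 6.7.) *Let $\mathbf G_1,\dots,\mathbf G_N$ be independent, centered, symmetric $q\times q$ matrices with $\|\mathbf G_i\|\le b$ and $\|E\mathbf G_i^2\|\le b$. Then $E\operatorname{tr}\exp(s\sum_i\mathbf G_i)\le q\exp(Nbs^2)$ for $|s|\le1/b$.*

(iii) (Massart (1990).) *An empirical distribution function based on $n$ observations satisfies $\Pr(\sup|\widehat F-F|>x)\le2e^{-2nx^2}$.*

(iv) (Vershynin (2018), Theorem 6.1.1.) *Let $\boldsymbol\xi$ have independent centered coordinates, let $\boldsymbol\xi'$ be an independent copy, and let $\mathbf K$ have zero diagonal. Then $E\exp(\boldsymbol\xi^{\rm T}\mathbf K\boldsymbol\xi)\le E\exp(4\boldsymbol\xi^{\rm T}\mathbf K\boldsymbol\xi')$.*

The next lemma is a reverse hypercontractive inequality for subsampling. Its form, and the method of tensorizing a one-coordinate bound, come from Borell (1982) and Mossel, Oleszkiewicz and Sen (2013). In expectations, $J$ is a uniform random subset of $\{1,\dots,N\}$, independent of the data, and $E_J$ averages over $J$ alone.

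**Lemma 2.** *Let $D_1,\dots,D_N$ be independent. For each $J$, let $F(J)$ be a bounded function of $(D_i)_{i\in J}$, and suppose that $F(J\cup\{i\})\le F(J)+1/2$ always. Then*

$$E\big\{(E_Je^{F})^{-1/4}\big\}\le(Ee^{F/4})^{-1}\le e^{-EF/4}.$$

**Proof of Lemma 2.** For $0<x\le6/5$,

$$\{(1+x^4)/2\}^{-1/4}\le(3-x)/2.\tag{A.1}$$

Indeed, $(1+x^4)(3-x)^4$ equals $32$ at $x=1$. Its derivative has the sign of $(x-1)(1+x+x^2-2x^3)$, whose second factor is positive on this range.

Let $I_i=1\{i\in J\}$, $f_i=E(e^{F/4}\mid I_j,D_j,\ j\le i)$ and $A_i=E_Jf_i^4$. Fix $(I_j,D_j)_{j<i}$. When $I_i=0$, $f_i$ equals a number $y$ that does not depend on $D_i$. When $I_i=1$, it equals $yx$, where $x=x(D_i)\le e^{1/8}<6/5$. Thus $f_{i-1}=y(1+\bar x)/2$, with $\bar x=E_{D_i}x$. By (A.1), the ratio $r=E_{I_i}f_i^4/f_{i-1}^4$ satisfies

$$E_{D_i}r^{-1/4}\le\frac{1+\bar x}2\cdot\frac{3-\bar x}2\le1 .$$

Now $A_i/A_{i-1}$ is an average of $r$ over $(I_j)_{j<i}$, with weights proportional to $f_{i-1}^4$. These weights do not depend on $D_i$. Convexity of $r\mapsto r^{-1/4}$ gives $E_{D_i}A_i^{-1/4}\le A_{i-1}^{-1/4}$. Therefore $EA_N^{-1/4}\le f_0^{-1}$, which is the first inequality. The second is Jensen's inequality. ∎

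**Lemma 3.** *In the setting of Section 3.1, the following statements hold.*

(i) *We have $Q(J)=\boldsymbol\xi_J^{\rm T}\mathbf K\boldsymbol\xi_J$, where $\mathbf K$ is symmetric, depends only on the $\mathbf Z_i$, has zero diagonal, and satisfies $\|\mathbf K\|\le2$ and $\|\mathbf K\|_{\rm F}^2\le4q$.*

(ii) *We have $Q(J)+2q\ge0$. If $J'\subset J$ and $s=|J\setminus J'|$, then*

$$Q(J')\ge Q(J)-2[3s\{Q(J)+2q\}]^{1/2}-s .$$

**Proof of Lemma 3.** For $i,j\in J$, let $H_{ij}=\mathbf Z_i^{\rm T}(3q\mathbf I+\sum_{l\in J}\mathbf Z_l\mathbf Z_l^{\rm T})^{-1}\mathbf Z_j$. Then $0\preceq\mathbf H\preceq\mathbf I$, $\|\mathbf H\|_{\rm F}^2\le\operatorname{tr}\mathbf H\le q$, and $H_{ii}\le\|\mathbf Z_i\|^2/(3q+\|\mathbf Z_i\|^2)\le1/4$.

Fix $i\ne j$, and let $\mathbf H_2$ be the corresponding $2\times2$ submatrix. By the Woodbury identity, omitting $i$ and $j$ from the inverse turns $\mathbf H_2$ into $(\mathbf I-\mathbf H_2)^{-1}-\mathbf I$. Hence $\mathbf K$ is the off-diagonal part of the matrix $\overline{\mathbf K}$ with entries

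$$\overline K_{ij}=\frac{H_{ij}}{(1-H_{ii})(1-H_{jj})-H_{ij}^2},\qquad i,j\in J.$$

The denominator is at least $1/2$. Thus $\|\mathbf K\|_{\rm F}^2\le4q$ and $0\le\overline K_{ii}\le2H_{ii}\le1/2$.

Write $\circ$ for entrywise products and powers, and let $\mathbf D=\operatorname{diag}\{(1-H_{ii})^{-1}\}\preceq(4/3)\mathbf I$. A geometric expansion gives

$$\overline{\mathbf K}=\sum_{r\ge0}\mathbf D^{r+1}\mathbf H^{\circ(2r+1)}\mathbf D^{r+1}.$$

By the Schur product theorem, $0\preceq\mathbf H^{\circ(2r+1)}\preceq\mathbf H^{\circ2r}\circ\mathbf I\preceq16^{-r}\mathbf I$. Since $\sum_r(16/9)^{r+1}16^{-r}=2$, we get $0\preceq\overline{\mathbf K}\preceq2\mathbf I$. This proves (i).

For (ii), put $\overline Q=\boldsymbol\xi_J^{\rm T}\overline{\mathbf K}\boldsymbol\xi_J=Q(J)+\Delta$, where

$$\Delta=\sum_{i\in J}\frac{\xi_i^2H_{ii}}{1-2H_{ii}}\le2q .$$

Then $0\le\overline Q\le Q(J)+2q$. Use primes for quantities computed from $J'$.

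The matrix $\mathbf H'$ dominates the restriction of $\mathbf H$ to $J'$ in the semidefinite order. By the Schur product theorem, the same holds for their entrywise powers. Also, $\operatorname{tr}\mathbf H=q-3q\operatorname{tr}(3q\mathbf I+\sum_J\mathbf Z_l\mathbf Z_l^{\rm T})^{-1}\ge\operatorname{tr}\mathbf H'$. Hence the numbers $\delta_i=H_{ii}'-H_{ii}\in[0,1/4]$, for $i\in J'$, satisfy $\sum\delta_i\le s/4$ and $\sum\delta_i^2\le s/16$. The function $h/(1-2h)$ is $4$-Lipschitz on $[0,1/4]$, so $\Delta'\le\Delta+s$.

For sequences $\mathbf x=(\mathbf x_r)_{r\ge0}$ in $\mathbb R^J$, define the seminorm

$$\|\mathbf x\|_*^2=\sum_r\mathbf x_r^{\rm T}\mathbf H^{\circ(2r+1)}\mathbf x_r\le\sum_r16^{-r}\|\mathbf x_r\|^2.$$

Take $\mathbf x_r=\mathbf D^{r+1}\boldsymbol\xi_J$, and let $\mathbf x_r'$ be $(\mathbf D')^{r+1}\boldsymbol\xi_{J'}$ extended by zeros. Then $\overline Q=\|\mathbf x\|_*^2$ and $\overline Q{}'\ge\|\mathbf x'\|_*^2$. By the mean value theorem,

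$$\|\mathbf x-\mathbf x'\|_*^2\le\sum_{r\ge0}16^{-r}\Big\{s\Big(\frac{16}9\Big)^{r+1}+\frac s{16}(r+1)^2\Big(\frac{16}9\Big)^{r+2}\Big\}=2s+\frac{5s}{16}\le3s .$$

Thus $\overline Q{}'\ge\overline Q-2(3s\overline Q)^{1/2}$. Subtracting $\Delta'$ proves (ii). ∎

**Lemma 4.** *Let the pairs in Section 3.1 be independent copies of $(\xi,\mathbf Z)$, with $N\ge2$. Put $\boldsymbol\theta=E(\xi\mathbf Z)$ and $\mathbf M=E(\mathbf Z\mathbf Z^{\rm T})$.*

(i) *If $\xi$ is centered and independent of $\mathbf Z$, the pairs pass at level $\ell$ with probability at most $e^{-\ell}$.*

(ii) *The pairs pass at level $\ell$ with probability at least $1-e^{-\ell}$ if either*

$$N\boldsymbol\theta^{\rm T}\mathbf M^{-1}\boldsymbol\theta\ge8q+64\ell\tag{A.2}$$

*or*

$$N\boldsymbol\theta^{\rm T}\{\mathbf M+(6q/N)\mathbf I\}^{-1}\boldsymbol\theta\ge1600(\ell+\sqrt{q\ell}).\tag{A.3}$$

*For the randomized average in Remark 1,* (i) *is unchanged and* (ii) *holds with probability at least $1-2e^{-\ell}$.*

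**Proof of Lemma 4.** (i) Condition on $J$ and the $\mathbf Z_i$, and let $\mathbf g,\mathbf g'$ be independent standard normal vectors. For every $\mathbf y$, Hoeffding's lemma gives $Ee^{\mathbf y^{\rm T}\boldsymbol\xi_J}\le e^{\|\mathbf y\|^2/2}=Ee^{\mathbf y^{\rm T}\mathbf g}$. We have $R(J)=\|\Pi\boldsymbol\xi_J\|^2$ for an orthogonal projection $\Pi$ of rank at most $q$. Therefore

$$Ee^{R/4}=Ee^{\mathbf g^{\rm T}\Pi\boldsymbol\xi_J/\sqrt2}\le Ee^{\|\Pi\mathbf g\|^2/4}\le2^{q/2}.$$

Next, use Lemma 1(iv), the same Gaussian comparison twice, and Lemma 3(i):

$$Ee^{\gamma Q}\le Ee^{4\gamma\mathbf g^{\rm T}\mathbf K\mathbf g'}=\det(\mathbf I-16\gamma^2\mathbf K^2)^{-1/2}\le e^{64\gamma^2q}\le e^{\ell/9}.$$

Here we used $16\gamma^2\|\mathbf K\|^2\le1/9$ and $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. Thus $E\mathcal E_\ell\le1+e^{\ell/9}\le e^\ell$, and Markov's inequality applies.

(ii) In each case, we construct a function $F\le N/2$ that satisfies the hypothesis of Lemma 2, such that $e^{F(J)}$ is at most the summand in (3.1) and $EF\ge8\ell$. Lemma 2 and Markov's inequality then give $\Pr(E_Je^F<e^{4\ell})\le e^{-\ell}$, which suffices.

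Under (A.2), take $F=R/4-q$. Each summand in the definition of $R$ is at most $\xi_i^2\le1$, so adding an observation increases $F$ by at most $1/4$. Choosing $\mathbf b=\mathbf M^{-1}\boldsymbol\theta$ gives $ER\ge(N/2)\boldsymbol\theta^{\rm T}\mathbf M^{-1}\boldsymbol\theta$. Hence $EF\ge8\ell$.

Under (A.3), take

$$F(J)=\min_{J'\subset J}\{\gamma Q(J')+|J\setminus J'|/2\}.$$

Adding an observation increases $F$ by at most $1/2$, and $F\le\min(\gamma Q,N/2)$. By Lemma 3(ii) and $\gamma\le1/4$,

$$F\ge\gamma Q+\min_{s\ge0}\big[s/4-2\gamma\{3s(Q+2q)\}^{1/2}\big]=\gamma(1-12\gamma)Q-24\gamma^2q .$$

In each term of $Q$, the inverse matrix is independent of observations $i$ and $j$, and of the event $\{i,j\in J\}$. This event has probability $1/4$. Since $\mathbf A\mapsto\boldsymbol\theta^{\rm T}\mathbf A^{-1}\boldsymbol\theta$ is convex and decreasing,

$$EQ\ge\frac{N(N-1)}4\boldsymbol\theta^{\rm T}\Big(3q\mathbf I+\frac N2\mathbf M\Big)^{-1}\boldsymbol\theta\ge400(\ell+\sqrt{q\ell}).$$

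Finally, $1-12\gamma\ge1/2$, $\gamma(\ell+\sqrt{q\ell})\ge\ell/24$ and $24\gamma^2q\le\ell/24$. Thus $EF\ge199\ell/24\ge8\ell$.

It remains to treat the randomized average. Its expectation is unchanged, which gives (i). For (ii), put $u=7\ell+4\log N$ and $F^*=\min(F,u)$, which also satisfies the hypothesis of Lemma 2. If $\Pr(F>u)\ge1/N$, then $Ee^{F^*/4}\ge e^{u/4}/N=e^{7\ell/4}$. Otherwise $EF^*\ge EF-1/2\ge7\ell$, and the same bound follows from Jensen's inequality. By Lemma 2, $A=E_Je^{F^*}\ge e^{3\ell}$ with probability at least $1-e^{-\ell}$.

Given such data, $e^{F^*}$ has variance at most $e^uA$. By Chebyshev's inequality, its mean over $\lceil3N^4e^{5\ell}\rceil$ subsets falls below $A/e$ with probability at most $e^{-\ell}$. Since $A/e\ge e^{2\ell}$, the claim follows. ∎

The lower bounds use the representation of extremal mixture copulas by sign vectors; see McNeil, Nešlehová and Smith (2022).

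**Lemma 5.** *Let $(\boldsymbol\zeta,\boldsymbol\sigma)\in\{\pm1\}^p\times\{\pm1\}^q$ have the same law as its negative. Put $\mathbf M=E(\boldsymbol\sigma\boldsymbol\sigma^{\rm T})$, $\boldsymbol\theta_k=E(\zeta_k\boldsymbol\sigma)$ and $\Omega_k=\boldsymbol\theta_k^{\rm T}\mathbf M^{-1}\boldsymbol\theta_k$. Let $T_0,\dots,T_p$ be independent uniform variables on $(0,1)$, independent of the signs, and set $\mathbf Y=T_0\boldsymbol\sigma$ and $X_k=T_k\zeta_k$. Then all margins are continuous, and*

$$\Sigma_1=\Sigma_2=\mathbf M,\qquad\omega_k^{(1)}=9\Omega_k/16,\qquad\omega_k^{(2)}=\Omega_k/4.$$

*Moreover, $k\notin\mathcal A$ if $\zeta_k$ is independent of $\boldsymbol\sigma$.*

**Proof of Lemma 5.** The margins are uniform on $(-1,1)$, so $\mathbf U(\mathbf Y)=\mathbf Y$ and $V_k(X_k)=X_k$. This gives $\Sigma_1=\mathbf M$ and $\mathbf r_{k1}=3\boldsymbol\theta_k/4$.

Next, $\mathbf S=\boldsymbol\sigma$ if $T_0>T_0'$, and $\mathbf S=-\boldsymbol\sigma'$ if $T_0<T_0'$. The analogous identity holds for $X_k$. Hence $\Sigma_2=\mathbf M$ and $\mathbf r_{k2}=E\{(\zeta_k-\zeta_k')(\boldsymbol\sigma-\boldsymbol\sigma')\}/4=\boldsymbol\theta_k/2$. The last assertion follows from the independence of $T_k$ and $T_0$. ∎

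A procedure based on $(\mathbf X,\mathbf Y)$ is a randomized procedure based on the signs. It therefore suffices to prove lower bounds when the signs, and any mixture labels used to generate them, are observed.

**Lemma 6.** *Let $q$ exceed a sufficiently large absolute constant, and let $d=\lfloor q/4\rfloor$, $q^{-1/4}\le w\le1$ and $0\le\delta\le1$. Let $(\zeta,\boldsymbol\sigma)$ be uniform on $\{\pm1\}^{1+q}$. For a unit vector $\mathbf v$ with $\max_j|v_j|\le(2d)^{-1/2}$, put $x=\mathbf v^{\rm T}\boldsymbol\sigma$ and*

$$\Lambda_{\mathbf v}=(z_{\mathbf v}w)^{-1}e^{-x^2/(2w^2)}\{1+\delta\zeta\sin(x/w)\},$$

*where $z_{\mathbf v}$ is chosen so that $E\Lambda_{\mathbf v}=1$. Then $E(\Lambda_{\mathbf v}\zeta x)\ge c\delta w$ and $E(\Lambda_{\mathbf v}x^2)\le Cw^2$. For two such vectors, with $\rho=\mathbf v^{\rm T}\mathbf v'$,*

$$E(\Lambda_{\mathbf v}\Lambda_{\mathbf v'})\le\begin{cases}1+C(\rho^2+\delta^4w^4+q^{-1}),&|\rho|\le1/2,\\ C(1-|\rho|)^{-1/2},&|\rho|<1.\end{cases}$$

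**Proof of Lemma 6.** Let $f_0(u)=e^{-u^2/2}$, $f_1(u)=f_0(u)\sin u$, $f_2(u)=uf_1(u)$ and $f_3(u)=u^2f_0(u)$. For each of these functions,

$$f^w(x):=w^{-1}f(x/w)=\int e^{{\rm i}sx}\widehat f(ws)\,ds,\qquad\text{with }|\widehat f(s)|\le Ce^{-s^2/4}.$$

Put $x'=\mathbf v'^{\rm T}\boldsymbol\sigma$. For any two of the functions,

$$E\{f^w(x)g^w(x')\}=\iint\widehat f(ws)\widehat g(wt)\prod_j\cos(sv_j+tv_j')\,ds\,dt .\tag{A.4}$$

For standard normal variables $(G,G')$ with correlation $\rho$, the same formula holds with the product replaced by $e^{-\Gamma/2}$, where $\Gamma=s^2+2\rho st+t^2$.

Outside the square $|s|,|t|\le\sqrt d/2$, both integrals are at most $Cw^{-2}e^{-cw^2q}\le C/q$ in absolute value. Inside it, $|sv_j+tv_j'|\le1$. Since $e^{-y^2/2-y^4}\le\cos y\le e^{-y^2/2}$ for $|y|\le1$, on the square we have

$$0\le e^{-\Gamma/2}-\prod_j\cos(sv_j+tv_j')\le e^{-\Gamma/2}\min\{1,C(s^4+t^4)/q\}.$$

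It follows that (A.4) is at most $C(1-\rho^2)^{-1/2}$ in absolute value. If $|\rho|\le1/2$, it is within $C/q$ of its Gaussian value. The same argument in one variable gives $|Ef^w(x)-Ef^w(G)|\le C/q$.

With $\beta=1+w^2\in[1,2]$, the Gaussian values are

$$Ef_0^w(G)=\beta^{-1/2},\qquad Ef_2^w(G)=\beta^{-3/2}e^{-1/(2\beta)},\qquad Ef_3^w(G)=\beta^{-3/2},$$

$$E\{f_0^w(G)f_0^w(G')\}=(\beta^2-\rho^2)^{-1/2},\qquad|E\{f_1^w(G)f_1^w(G')\}|\le w^2|\rho|(\beta^2-\rho^2)^{-3/2}.$$

For the last bound, reweight the Gaussian law by $f_0^w(G)f_0^w(G')$. Then $(u,u')=(G,G')/w$ is centered normal with covariance $\kappa=w^2\rho/(\beta^2-\rho^2)$, and

$$|E(\sin u\sin u')|=\tfrac12\big|e^{-\operatorname{var}(u-u')/2}-e^{-\operatorname{var}(u+u')/2}\big|\le|\kappa|.$$

To finish, substitute these estimates in the identities

$$z_{\mathbf v}=Ef_0^w(x),\qquad E(\Lambda_{\mathbf v}\zeta x)=\frac{\delta wEf_2^w(x)}{z_{\mathbf v}},\qquad E(\Lambda_{\mathbf v}x^2)=\frac{w^2Ef_3^w(x)}{z_{\mathbf v}},$$

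$$E(\Lambda_{\mathbf v}\Lambda_{\mathbf v'})=\frac{E\{f_0^w(x)f_0^w(x')\}+\delta^2E\{f_1^w(x)f_1^w(x')\}}{z_{\mathbf v}z_{\mathbf v'}},$$

and use $\delta^2w^2|\rho|\le\rho^2+\delta^4w^4$. ∎

**Proof of Theorem 1.** The utilities lie in $[0,1]$, so we may assume that $\eta$ is below a small absolute constant. Put $N=\lfloor n/2\rfloor\ge n/3$ and $b=3q/\lambda$. We standardize the scores as follows.

- For $a=2$, let $\xi_k=\operatorname{sgn}(X_k-X_k')$ and $\mathbf W=\Sigma_2^{-1/2}\mathbf S$, and let $\mathbb A$ denote the average over pairs of observations.
- For $a=1$, let $\xi_k=V_k(X_k)$ and $\mathbf W=\sqrt3\,\Sigma_1^{-1/2}\mathbf U(\mathbf Y)$, and let $\mathbb A$ denote the sample average.

In both cases, $|\xi_k|\le1$, $E(\mathbf W\mathbf W^{\rm T})=\mathbf I$ and $\|\mathbf W\|^2\le b$. Set $\widehat{\mathbf M}=\mathbb A(\mathbf W\mathbf W^{\rm T})$, $\widehat{\boldsymbol\theta}_k=\mathbb A(\xi_k\mathbf W)$ and $\boldsymbol\theta_k=E(\xi_k\mathbf W)$.

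We combine parts (i) and (ii) of Lemma 1, a device used for Kendall's matrix by Han and Liu (2017). The trace exponential is convex, and $\mathbf W\mathbf W^{\rm T}-\mathbf I$ meets the conditions of part (ii). Hence $\Pr(\|\widehat{\mathbf M}-\mathbf I\|>x)\le2qe^{-Nx^2/(4b)}$ for $0<x\le2$. With probability at least $1-2e^{-t}$, therefore,

$$\|\widehat{\mathbf M}-\mathbf I\|\le6\eta\le1/2.\tag{A.5}$$

Next, we use a self-normalized bound of the type in Bercu and Touati (2008). This prevents $\log p$ from being multiplied by $b$. For a unit vector $\mathbf v$, let $g=\xi_k\mathbf v^{\rm T}\mathbf W$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$, and Lemma 1(i) give

$$E\exp\big[N\{s(\mathbb Ag-Eg)-s^2(\mathbb Ag^2+Eg^2)/2\}\big]\le1 .$$

Take $s=\{(q\log5+\log p+t)/N\}^{1/2}$. Apply Markov's inequality for every $k$, and every $\mathbf v$ in a $1/2$-net of the sphere with at most $5^q$ points. With probability at least $1-e^{-t}$, all these $g$ satisfy $\mathbb Ag-Eg\le s+s(\mathbb Ag^2+Eg^2)/2$. Now $Eg^2\le1$, and $\mathbb Ag^2\le3/2$ under (A.5). On the two events together,

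$$\max_k\|\widehat{\boldsymbol\theta}_k-\boldsymbol\theta_k\|\le9s/2 .\tag{A.6}$$

Whenever $\|\widehat{\mathbf M}-\mathbf I\|\le1/2$, we also have

$$\big|\|\widehat{\mathbf M}^{-1/2}\widehat{\boldsymbol\theta}_k\|-\|\boldsymbol\theta_k\|\big|\le\|\widehat{\mathbf M}-\mathbf I\|\,\|\boldsymbol\theta_k\|+\sqrt2\,\|\widehat{\boldsymbol\theta}_k-\boldsymbol\theta_k\|.\tag{A.7}$$

For $a=2$, the two norms on the left are $\widehat\omega_k^{1/2}$ and $\omega_k^{1/2}$. This proves (4.1). The uniform bound follows because $(q+t)/n\le2\eta^2$.

For $a=1$, it remains to replace $\mathbf U$ and $V_k$ by their empirical versions. By Lemma 1(iii), $\Delta_j=\sup|\widehat U_j-U_j|$ satisfies $\Pr(\Delta_j>x)\le2e^{-nx^2/2}$, and so $Ee^{n\Delta_j^2/4}\le3$. Convexity gives $E\exp\{n\sum_j\Delta_j^2/(4q)\}\le3$. Thus, with probability at least $1-5e^{-t}$,

$$\sum_j\Delta_j^2\le\frac{4qt}n,\qquad\max_k\sup|\widehat V_k-V_k|\le\Big\{\frac{2(\log p+t)}n\Big\}^{1/2}.$$

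The replacement then moves each $\mathbf W_i$ by at most $4\eta$. By (A.5) and the Cauchy–Schwarz inequality, it changes $\widehat{\mathbf M}$ by at most $C\eta$, and $\widehat{\boldsymbol\theta}_k$ by at most $4\eta+\{3(\log p+t)/n\}^{1/2}$. After the replacement,

$$\widehat\omega_k=\frac{3n^2}{n^2-1}\|\widehat{\mathbf M}^{-1/2}\widehat{\boldsymbol\theta}_k\|^2,\qquad\omega_k=3\|\boldsymbol\theta_k\|^2 .$$

Part 1 now follows from (A.5)–(A.7). The failure probabilities sum to at most $8e^{-t}$. Part 2 follows from part 1 by the triangle inequality, since $\omega_k=0$ outside $\mathcal A$. ∎

**Proof of Theorem 2.** We work with the signs of Lemma 5. Suppose the laws $P_1,\dots,P_m$ have densities $1+u_k$ with respect to $P_0$, where the $u_k$ are orthogonal in $L^2(P_0)$ and $E_0u_k^2=s$. The chi-squared divergence of $m^{-1}\sum_kP_k^n$ from $P_0^n$ is then $\{(1+s)^n-1\}/m$. If this is at most $1/3$, the total variation distance is below $1/3$.

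Suppose also that $|\omega_k(P_k)-\omega_k(P_0)|\ge2\Delta$ for all $k\le m$. On the event $\{\max_k|\widetilde\omega_k-\omega_k(P_0)|<\Delta\}$, the error exceeds $\Delta$ under every $P_k$, $k\geq1$. Hence the error is at least $\Delta$ with probability at least $1/3$ under one of $P_0,\dots,P_m$. We apply this argument to two families.

*First family.* Let $\boldsymbol\sigma$ be uniform, and let $\zeta_k=e_k\sigma_1$, where the signs $e_k$ are independent of each other and of $\boldsymbol\sigma$. Under $P_0$, each $e_k$ has mean $1/2$. Under $P_k$, the mean of $e_k$ is raised to $1/2+\delta$, where $\delta^2=\min\{1,(\log p)/n\}/4$. Then $\mathbf M=\mathbf I$, and $\Omega_k=(Ee_k)^2$ changes by at least $\delta$. Here $s=4\delta^2/3$, so the divergence is at most $(p^{1/3}-1)/p\le1/3$.

*Second family.* Let $d$ be the power of two in $(q/2,q]$. Let $\mathbf h_1,\dots,\mathbf h_d$ be the rows of a Hadamard matrix, with $\mathbf h_d=\mathbf 1$. Generate the first $d$ coordinates $\boldsymbol\sigma^*$ of $\boldsymbol\sigma$ from the following labeled mixture, in which $\sum_j\pi_j=\lambda$.

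- With probability $1/2$, the coordinates are independent, and each equals $-1$ with probability $\lambda$. In this case, set $\zeta_k=\operatorname{sgn}(\mathbf h_k^{\rm T}\boldsymbol\sigma^*)$ for $k\le d/2$, replacing a zero by a fair sign.
- With probability $\pi_j$, set $\boldsymbol\sigma^*=\mathbf h_j$.
- With probability $1/2-\lambda$, set $\boldsymbol\sigma^*=\mathbf 1$.

All unspecified signs are independent and fair. Finally, multiply $(\boldsymbol\zeta,\boldsymbol\sigma)$ by a common fair sign.

The matrix $\mathbf M$ is block diagonal. Its blocks are an identity matrix and

$$2\lambda(1-\lambda)\mathbf I+b\mathbf 1\mathbf 1^{\rm T}+\sum_j\pi_j\mathbf h_j\mathbf h_j^{\rm T},\qquad\text{for some }b\ge0 .$$

Thus $\mathbf M\succeq\lambda\mathbf I$. For $k\le d/2$, let $G$ have the law of $\mathbf h_k^{\rm T}\boldsymbol\sigma^*$ in the first component. The vector $\mathbf h_k$ has equally many entries of each sign. Exchangeability therefore gives $\boldsymbol\theta_k=(E|G|)\mathbf h_k/(2d)$, padded with zeros, and

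$$\Omega_k=\frac{(E|G|)^2}{4d\{2\lambda(1-\lambda)+d\pi_k\}}.$$

We have $EG=0$, $\nu=EG^2=4\lambda(1-\lambda)d\ge2\lambda d\ge c_0$, and $EG^4\le3\nu^2+4\nu$. By Hölder's inequality,

$$(E|G|)^2\ge\frac{\nu^3}{EG^4}\ge\frac{2\lambda d}{3+4/c_0}.$$

Under $P_0$, let every $\pi_j$ equal $\lambda/d$. Under $P_k$, for $k\le d/2$, multiply $\pi_k$ by $1+\delta$ and $\pi_{k+d/2}$ by $1-\delta$, where $\delta^2=\min\{1,d\log d/(16\lambda n)\}$. Then $\Omega_k$ changes by at least $\delta/\{24(3+4/c_0)\}$. The $u_k$ are supported on disjoint sets of labels, and $s=2\lambda\delta^2/d$. The divergence is at most $2(d^{1/8}-1)/d\le1/4$.

Choosing the family with the larger separation proves the theorem. ∎

**Proof of Theorem 3.** It suffices to show that each $k$ is misclassified with probability at most $e^{-\ell}=\alpha/p$. If $k\notin\mathcal A$, then $\xi_i$ is centered and independent of $\mathbf Z_i$, so Lemma 4(i) applies. For $a=1$, we apply it conditionally on each block and take a union bound. Now let $k\in\mathcal A$.

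*Part 1.* Here $\boldsymbol\theta=\mathbf r_{k2}$ and $\mathbf M=\Sigma_2$. If $\psi=(\ell+q)/n$, then (A.2) holds for large $C_2$. Otherwise $\lambda>0$ and $\ell<q$, and

$$N\boldsymbol\theta^{\rm T}\{\mathbf M+(6q/N)\mathbf I\}^{-1}\boldsymbol\theta\ge\frac{N\omega_k}{1+6q/(\lambda N)}\ge\frac{C_2}{54}\sqrt{q\ell}.$$

Thus (A.3) holds for large $C_2$. In both cases, Lemma 4(ii) applies.

*Part 2.* Write $\omega=\omega_k^{(1)}$, $L=q/\lambda$ and $\mathbf b=\Sigma_1^{-1}\mathbf r_{k1}$, so that $q\|\mathbf b\|^2\le L\omega$. Let $\boldsymbol\theta_g$ and $\mathbf M_g$ be the moments in Lemma 4, conditional on block $g$. Then

$$G:=\mathbf b^{\rm T}\boldsymbol\theta_g=\frac1m\sum_{j\in g}\phi(\mathbf Y_j),\qquad\phi(\mathbf y)=E\{V_k(X_k)\mathbf b^{\rm T}\operatorname{sgn}(\mathbf Y-\mathbf y)\}.$$

We have $EG=\omega/3$ and $|\phi|\le(L\omega)^{1/2}$. If $C_2$ is large in terms of $C_0$, then $m\ge n/(4B)$ and $\omega\ge C_2L\ell^2/n^2\ge L/m^2$. Hence $|\phi|/m\le\omega$, and

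$$E(G-EG)^4\le3(\operatorname{var}G)^2+4\omega^2\operatorname{var}G .$$

It follows that $EG^4\le C(EG^2)^2$. By the Paley–Zygmund inequality, $\Pr(G^2\ge\omega^2/18)\ge2c_3$, where the absolute constant $c_3>0$ does not depend on $C_0$.

Conditionally on $\mathbf Y_{2i-1}$, the variable $\mathbf b^{\rm T}\mathbf Z_i$ has mean $\mathbf b^{\rm T}\mathbf U(\mathbf Y_{2i-1})$ and variance at most $q\|\mathbf b\|^2/m$. Therefore

$$E\big[\mathbf b^{\rm T}\{\mathbf M_g+(6q/N)\mathbf I\}\mathbf b\big]\le\omega(1+L/m+6L/N).$$

By the Markov and Cauchy–Schwarz inequalities, with probability at least $c_3$,

$$\boldsymbol\theta_g^{\rm T}\{\mathbf M_g+(6q/N)\mathbf I\}^{-1}\boldsymbol\theta_g\ge\frac{c_3\,\omega}{18(1+L/m+6L/N)}.\tag{A.8}$$

Take $C_0=2/c_3$. The blocks are independent, so (A.8) fails for all of them with probability at most $e^{-2\ell}\le e^{-\ell}/2$. We also have $L/m+6L/N\le CL\ell/n$ and $\ell+\log(2B)\le C\ell$. For large $C_2$, (A.8) therefore implies (A.3) at level $\ell+\log(2B)$. Given a block satisfying (A.8), Lemma 4(ii) bounds the probability of missing $k$ by $e^{-\ell}/2$. ∎

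**Proof of Theorem 4.** Put $\ell=\log p\ge1$, and work with the signs of Lemma 5. We construct a reference law $P_0$, and laws $P_{k,\mathbf v}$ with $\mathcal A=\{k\}$, indexed by a random vector $\mathbf v$.

Let $\mathcal B_k=\{k\in\widehat{\mathcal A},\ |\widehat{\mathcal A}|\le\sqrt p\}$. Since $\sum_kP_0^n(\mathcal B_k)\le\sqrt p$, some $k$ has $P_0^n(\mathcal B_k)\le p^{-1/2}$. For this $k$, let $\overline P=E_{\mathbf v}P_{k,\mathbf v}^n$, with density $\overline\Lambda$ with respect to $P_0^n$. For any event $\mathcal G$, the Cauchy–Schwarz inequality gives

$$\overline P(\mathcal B_k)\le\overline P(\mathcal G^c)+\{p^{-1/2}E_0(\overline\Lambda^2;\mathcal G)\}^{1/2}.$$

Thus some $\mathbf v$ has $P^n_{k,\mathbf v}(\mathcal B_k)\le Cp^{-1/8}$, provided that

$$\overline P(\mathcal G^c)\le p^{-1/8},\qquad E_0(\overline\Lambda^2;\mathcal G)\le Cp^{1/4}.\tag{A.9}$$

Below, $\mathbf v'$ is an independent copy of $\mathbf v$.

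*First construction.* We use a random-sign perturbation, as in Paninski (2008). Take $d$ and $\mathbf h_1,\dots,\mathbf h_d$ as in the proof of Theorem 2, now allowing $d=1$. Under $P_0$, the first $d$ coordinates of $\boldsymbol\sigma$ are $e_0\mathbf h_I$, where $I$ is uniform on $\{1,\dots,d\}$ and $e_0$ is an independent fair sign. All other signs are independent and fair.

For $\mathbf v$ uniform on $\{\pm1\}^d$, let $P_{k,\mathbf v}$ have density $1+\delta\zeta_ke_0v_I$, where

$$\delta^2=\min\{1,\max(\ell,\sqrt{q\ell})/(4n)\}.$$

Then $\mathbf M=\mathbf I$ and $\Omega_k=\delta^2$. Moreover,

$$E_0\overline\Lambda^2=E(1+\delta^2\mathbf v^{\rm T}\mathbf v'/d)^n\le\cosh^d(n\delta^2/d)\le\exp\{\min(n\delta^2,n^2\delta^4/q)\}\le p^{1/4}.$$

So (A.9) holds with $\mathcal G$ the whole sample space, at signal level

$$c\min\{1,(\ell+\sqrt{q\ell})/n\}.\tag{A.10}$$

*Second construction.* We hide the signal in a direction of small variance, an idea used for Gaussian designs by Kong and Valiant (2018), and confine it to a rare mixture component.

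Let $d=\lfloor q/4\rfloor$, $m=\lfloor c_4d\rfloor$ and $\pi_*=m/(2n)\le1/2$, where the absolute constant $c_4\le1/4$ is chosen below. If $q$ is bounded, or $\ell>m$, or $\lambda>\pi_*$, then $\psi\le C(\ell+\sqrt{q\ell})/n$, and (A.10) suffices. We may therefore assume that $q$ is large, $\ell\le m$ and $\lambda\le\pi_*$. Set

$$w^2=\max\{\lambda/\pi_*,(\ell/q)^{1/2}\},\qquad\delta^2=(\ell/q)^{1/2}/w^2 .$$

These values satisfy the conditions of Lemma 6.

Let $\varphi_1,\dots,\varphi_d$ be independent uniform angles. Form $\mathbf v\in\mathbb R^q$ by concatenating the blocks

$$(2d)^{-1/2}(\cos\varphi_j,\ \sin\varphi_j,\ -\cos\varphi_j,\ -\sin\varphi_j)$$

and padding with zeros. Then $\|\mathbf v\|=1$ and $\mathbf v^{\rm T}\mathbf 1=0$.

The law $P_0$ has three labeled components, with probabilities $\pi_*$, $\lambda$ and $1-\pi_*-\lambda$. In the first two, $\boldsymbol\sigma$ is uniform on $\{\pm1\}^q$. In the third, it is uniform on $\{\mathbf 1,-\mathbf 1\}$. Throughout, $\boldsymbol\zeta$ is uniform and independent of $\boldsymbol\sigma$. To obtain $P_{k,\mathbf v}$, multiply the law of the first component by the density $\Lambda_{\mathbf v}(\zeta_k,\boldsymbol\sigma)$ of Lemma 6. This preserves symmetry under a global sign change, and the second component ensures $\mathbf M\succeq\lambda\mathbf I$.

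By Lemma 6 and $\lambda\le\pi_*w^2$,

$$\Omega_k\ge\frac{(\mathbf v^{\rm T}\boldsymbol\theta_k)^2}{\mathbf v^{\rm T}\mathbf M\mathbf v}\ge\frac{c\pi_*^2\delta^2w^2}{\lambda+C\pi_*w^2}\ge c\pi_*\delta^2\ge\frac cn\min\Big\{q,\frac q{\lambda n}\sqrt{q\ell}\Big\},\tag{A.11}$$

where the minimum is $q$ if $\lambda=0$.

Let $\mathcal G$ be the event that at most $m$ observations come from the first component. Their number is binomial with mean $m/2$. By Chernoff's bound, $\overline P(\mathcal G^c)\le e^{-m/6}\le p^{-1/6}$.

Put $\rho=\mathbf v^{\rm T}\mathbf v'$. Conditioning on the labels, and using Lemma 6 with $\delta^4w^4=\ell/q$, we obtain

$$E_0(\overline\Lambda^2;\mathcal G)\le Ee^{Cm(\rho^2+\ell/q)}+C^mE\{(1-|\rho|)^{-m/2};|\rho|>1/2\},\tag{A.12}$$

where $C$ does not depend on $c_4$.

The variable $\rho$ has the law of $d^{-1}\sum_j\cos\varphi_j$. It is symmetric and satisfies $Ee^{s\rho}\le e^{s^2/(2d)}$ for all $s$. Hence $Ee^{d\rho^2/4}\le\sqrt2$ and $\Pr(|\rho|>1/2)\le2e^{-d/8}$. For small $c_4$, the first term in (A.12) is therefore at most $\sqrt2\,p^{1/4}$.

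For the second term, the arithmetic–geometric mean inequality and Jensen's inequality give

$$E(1-\rho)^{-m}\le\{E(1-\cos\varphi_1)^{-m/d}\}^d\le\{E(1-\cos\varphi_1)^{-1/4}\}^{4m}\le C^m .$$

By the Cauchy–Schwarz inequality, the second term is at most $2C^me^{-d/16}$, which is at most $2$ for small $c_4$. Thus (A.9) holds.

The larger of the levels in (A.10) and (A.11) is at least $c\min\{1,\psi(\lambda,\ell)\}$. Lemma 5 completes the proof. ∎
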